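# Learning Any Finite Unitary Group in Polynomial Time from Unlabeled Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant kernels are built from a group of transformations, but often the group is seen only through unlabeled pairs $(t,gt)$, with a different hidden $g$ in each pair. We show that such pairs suffice to learn every finite group $G\subset U(d)$ exactly and in polynomial time. The learner knows only the dimension. Given noiseless pairs whose templates have a density, it either outputs the matrix $g$ or abstains. Almost surely it never errs and abstains at most $d^{O(1)}$ times in total, whichever elements of $G$ it is shown. The same holds for finite extensions of tori, and for real orthogonal groups of these kinds when each transformation acts on two real templates.

The result rests on a new theorem about linear groups: gradients of invariants whose degree is bounded by an absolute constant, applied repeatedly to one generic vector, generate the whole space. Its proof uses the classification of finite simple groups.

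## 1 Introduction

Anselmi et al. (2013) proposed that a learner can acquire invariance by watching unlabeled objects transform. Pal and Savvides (2015) carried this idea over to kernels. They identified two obstacles: the group may be visible only on unlabeled data, and only some of its elements may be seen. We ask whether a group observed in this way can be learned efficiently.

**Prior Art: Invariance from templates.** The kernel of Pal and Savvides assumes that each observed transformation is applied to all templates. It also assumes that the feature vector of each input lies in the span of those of the templates. For the Gaussian kernel, this holds only when the input is a template. Mixon and Vose (2024) bound the number of generic orbits needed to identify a finite group, sharply in the complex case. Their orbits are complete, so each has $|G|$ points, which is $d!$ for the permutation matrices.

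**Prior Art: Symmetry discovery.** Cohen and Welling (2014) learn commutative groups from pairs. Hashimoto et al. (2017) and Ick and Lostanlen (2020) fit continuous transformations to unlabeled data. Schmidt et al. (2025) prove identifiability when one action is known to be shared by a collection of samples. Soleymani et al. (2026) use labeled data to find a subgroup of a known finite group, in time polynomial in its index. Tahmasebi and Weber (2026) study a related problem for dynamical systems. We know of no earlier polynomial-time guarantee for arbitrary finite groups in an unknown basis.

**Prior Art: Invariants of low degree.** Guralnick and Tiep (2008) proved that finite linear groups, with few exceptions, act reducibly on $\mathrm{Sym}^k\mathbb C^d$ for $k\ge4$. This supplies one nontrivial invariant of bounded degree. Low-degree invariants separate generic orbits in certain representations (Edidin and Katz, 2025), but not in general. For the permutation matrices, the number of independent invariants of bounded degree does not even grow with $d$.

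**Motivating Problems.** We study strong forms of the two obstacles.

***Problem 1 (One template per transformation).*** *Recover $g$ from $(t,gt)$, given only earlier pairs from the same unknown group.*

***Problem 2 (Arbitrary partial observation).*** *Do so without any assumption on which group elements occur, or how often.*

A pair gives $d$ equations for the $d^2$ entries of $g$, and the same $g$ may never occur again.

**Contributions.**

1. We prove that invariants of absolutely bounded degree generate an equivariant basis of $\mathbb C^d$ from a generic vector (Theorem 2.2).
2. We solve both problems with polynomially many arithmetic operations per pair (Theorem 3.1).
3. We recover a finite group from $d^{O(1)}$ pairs with uniformly sampled transformations, whatever its order (Theorem 4.1). This determines its group-integration kernels.

**Organization.** Section 2 presents the theorem on invariants. Sections 3 and 4 apply it to learning, and Section 5 gives an example. Proofs are in Section 7.

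## 2 Equivariant Frames from Low-Degree Invariants: When the Group Is Known

**Premise.** Let $V=\mathbb C^d$, with unit sphere $\mathbb S$. A closed subgroup $G\subset U(d)$ is *admissible* if its identity component is abelian. All finite groups are admissible. So are the images of periodic translation groups, and of $O(2)$, in unitary representations.

Let $\mathcal P_k$ be the space of functions $f(x)=p(xx^*)$, where $p$ is a real polynomial of degree at most $k$ on Hermitian matrices. Its dimension is at most $D=(d^2+1)^k$. Let $I_k(G)$ be its subspace of $G$-invariant functions.

Gradients refer to $\operatorname{Re}\langle\cdot,\cdot\rangle$, so $\nabla f(x)=2\nabla p(xx^*)x$. For Hermitian $A$ put $\mu_A(x)=\langle x,Ax\rangle$. The Hessian of $\mu_A$ is $2A$. Matrix norms are operator norms unless marked otherwise.

**Definition 2.1 (Generated Subspace).** For a subspace $\mathcal F\subset\mathcal P_k$, let $W_{\mathcal F}(x)$ be the smallest complex subspace $W\ni x$ such that $\nabla f(W)\subset W$ for all $f\in\mathcal F$. When $\mathcal F=I_k(G)$ we write $W(x)$. We call $x$ *regular* if $\dim W(x)$ is as large as possible.

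**Theorem 2.2 (Generation).** *There is an absolute constant $k_0$ such that, for all $k\ge k_0$, all $d$ and all admissible $G\subset U(d)$,*
$$W(x)=\mathbb C^d$$
*for every $x$ outside the zero set of a nonzero real polynomial.*

Necessarily $k_0\ge6$, because $I_5(G)$ contains only radial functions when $G\subset U(2)$ is the binary icosahedral group. The next lemma makes the theorem algorithmic.

**Lemma 2.3 (Frames).** *Given $x\ne0$ and a basis of $\mathcal F$, one can find in $d^{O(k)}$ operations a sequence of maps*
$$v_1(z)=z,\qquad v_{j+1}(z)=\nabla f_j\Big(\sum_{i\le j}a_{ji}v_i(z)\Big)$$
*whose values at $x$ form a basis of $W_{\mathcal F}(x)$. Here $f_j$ belongs to the given basis, and the $a_{ji}$ are Gaussian integers of modulus less than $2k$.*

*These maps commute with every unitary that fixes each member of $\mathcal F$. Moreover, $\dim W_{\mathcal F}(z)$ is maximal outside the zero set of a nonzero polynomial of degree at most $2d(2k)^d$.*

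When there are $d$ maps, we call the matrix $F(z)=[v_1(z),\dots,v_d(z)]$ a *frame*. It is a polynomial version of a moving frame (Fels and Olver, 1999), computed by a circuit of size $d^{O(k)}$.

### 2.1 Operators That Preserve a Generated Subspace

The main tool shows that the subspace generated by a regular vector contains many special vectors.

**Lemma 2.4 (Section).** *Let $x$ be regular, $f\in I_k(G)$ and $Y=\{w\in\mathbb S:f(w)\le\varepsilon\}$. Then $W(x)$ meets every nonempty subset of $Y$ that is open and closed in $Y$.*

The proof adapts the classical nearest-point argument that a normal space to an orbit meets every orbit (see Dadok, 1985). Mendes and Radeschi (2019) study a related closure operation on algebras of invariants.

At the special vectors, Hessians of invariants can isolate operators that are not themselves invariant.

**Lemma 2.5 (Extraction).** *Let $G$ act on a finite set $C$. Suppose that $p_c\in\mathcal P_l$ and Hermitian operators $A_c$ of norm at most $1$ satisfy*
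$$p_{gc}(gz)=p_c(z),\qquad A_{gc}=gA_cg^{-1}.$$
*Let $w\in\mathbb S$, $b\in\{0,1\}^C$ and $B=\sum_c b_cA_c$. Let $P$ be the orthogonal projection onto $W(x)$, for any regular $x$.*

*(a) If $k\ge8l$ and $p_c(w)=b_c$ for all $c$, then $[P,B]=0$.*

*(b) For each $\alpha>0$ there are $k_1,M_1$, depending only on $l$ and $\alpha$, with the following property. Suppose that $k\ge k_1$ and $M\ge\max(M_1,|C|)$, and that the first and second derivatives of every $p_c$ have norm at most $M$ on $\mathbb S$. If $|p_c(w)-b_c|\le M^{-\alpha}$ for all $c$, then $\|[P,B]\|\le M^{-3}$.*

**Corollary 2.6 (Few Values).** *Let $G$ be finite and irreducible, $A$ Hermitian and $w\in\mathbb S$. Suppose that $g\mapsto\langle w,gAg^{-1}w\rangle$ takes at least $2$ and at most $s$ values, and that $k\ge8s$. Then some nonscalar Hermitian operator preserves $W(x)$ for every regular $x$.*

The interpolation behind this corollary is familiar from few-distance sets (Delsarte et al., 1977). To prove Theorem 2.2, we remove direct sums and tensor products in the manner of Aschbacher (1984). We then construct a suitable family for each remaining group. The hardest cases are the large alternating and classical groups, where the families come from 3-cycles and root subgroups.

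## 3 Exact Recovery: When Each Transformation Is Observed on a Single Template

**Premise.** In round $i$, an element $g_i\in G$ is chosen arbitrarily, possibly depending on the past. A template $t_i\in\mathbb C^d$ is then drawn. Conditionally on $g_i$ and the past, it has a density, which may change between rounds. The learner sees $(t_i,g_it_i)$. We count exact real arithmetic operations and zero tests.

**The learner.** Set $k=k_0$ and start with $\mathcal F=\mathcal P_k$. On receiving $(t,y)$:

1. If $f(t)\ne f(y)$ for some $f\in\mathcal F$, replace $\mathcal F$ by $\{f\in\mathcal F:f(t)=f(y)\}$ and abstain.
2. Otherwise apply Lemma 2.3 at $t$. If it gives a frame $F$, output $F(y)F(t)^{-1}$. If not, abstain.

**Theorem 3.1 (Exact Recovery).** *Let $G\subset U(d)$ be admissible. Almost surely, every output equals the hidden matrix $g_i$, and the learner abstains at most $D=(d^2+1)^{k_0}$ times over the entire sequence. Each round takes $d^{O(1)}$ operations.*

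This is a guarantee in the "knows what it knows" model of Li et al. (2008). Step 1 is a standard elimination. Soleymani et al. (2026) use a similar one with known group elements. The outputs are correct for every choice of $k$, and Theorem 2.2 is needed only to bound the abstentions.

**Real data.** Suppose that $G\subset O(d)$ is admissible and that each $g_i$ is seen on two real templates $t,t'$ with a joint density. Two color channels of an image are an example. Theorem 3.1 then applies to $t+\mathrm it'$.

The method also works with finitely many bits.

**Proposition 3.2 (Bit Complexity).** *Consider $N$ rounds in which the entries of the $g_i$ are Gaussian rationals of at most $\beta$ bits. Let the real coordinates of the templates be fresh independent uniform $b$-bit integers. There is a threshold $b_0=O(d+\log(N/\delta))$, independent of $\beta$, such that for $b\ge b_0$ a randomized Turing machine achieves the guarantees of Theorem 3.1 with probability at least $1-\delta$, in time $\mathrm{poly}(d,N,\beta,b)$.*

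## 4 Groups and Invariant Kernels: When the Group Is Partially Observed

Let $\widehat G\subset G$ be the group generated by the outputs so far.

**Theorem 4.1 (Group Recovery).** *Let $G$ be finite, and let each $g_i$ be drawn from a distribution $\nu$ independently of the past. Each of the following holds with probability at least $1-\delta$.*

*(a) After $O\big((D+\log|G|+\log(1/\delta))/\varepsilon\big)$ rounds, $\nu(\widehat G)\ge1-\varepsilon$.*

*(b) If $\nu$ is uniform, then after $O(D+\log(1/\delta))$ rounds $\widehat G=G$, and the learner never abstains again.*

In case (b) the kernel $\kappa_\Psi(x,y)=|G|^{-1}\sum_g\kappa(x,gy)$ of Pal and Savvides is determined exactly, for every unitary kernel $\kappa$ and without a span assumption. Each further pair supplies an exactly uniform element of $G$. These elements can be used to estimate the sum or to transform labeled samples.

Frames also give exact invariance without summation. At any stage, let $f_1,f_2,\dots$ be a basis of $\mathcal F$, and let $K\subset U(d)$ be the group fixing every $f_j$. Fix a frame $F$ built from $\mathcal F$. Let $Q(x)$ be the Gram–Schmidt orthonormalization of $F(x)$, and put
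$$\Phi(x)=\big(Q(x)^*x,\ f_1\circ Q(x),\ f_2\circ Q(x),\dots\big),$$
recording each polynomial by its coefficients. Put $\Phi(x)=0$ where $F(x)$ is singular.

**Proposition 4.2 (Invariant Features).** *The group $K$ contains $\widehat G$. The map $\Phi$ is $K$-invariant and is computed with $d^{O(1)}$ operations and square roots. Where $F$ is invertible, $\Phi$ separates the $K$-orbits.*

Thus $\kappa(\Phi(x),\Phi(y))$, for any positive semi-definite $\kappa$, is a positive semi-definite kernel invariant under all products of recovered transformations. The group $K$ contains the scalars and need not lie in $G$, so this kernel may identify distinct $G$-orbits.

## 5 An Illustration

Let $G$ be any group of permutation matrices written in an unknown orthonormal basis. In the hidden coordinates, $f(x)=\sum_j|x_j|^4$ belongs to $I_2(G)$. Applying the Hessian of $f$ at $x$ repeatedly to $x$ gives multiples of the vectors $(|x_j|^{2i}x_j)_j$ for $i\ge0$. These span $\mathbb C^d$ when the $|x_j|$ are distinct and nonzero.

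So $k=2$ suffices here, and the learner abstains $O(d^4)$ times. It never has to find the hidden basis or single out $f$.

## 6 Conclusion

Every finite unitary group can be learned exactly and efficiently from unlabeled pairs, even if no transformation is seen twice.

The result has limits. It assumes exact observations, and we prove no stability under noise. We have not computed $k_0$, and the proof gives a large value. The method does not cover a single real template in general, since a planar rotation group of large order has only radial real invariants of low degree. Finally, some restriction on the identity component is necessary: for $G=U(d)$ with $d\ge2$, a pair does not determine $g$ even when $G$ is known.

## 7 Supplementary Material

We repeatedly use one observation. If $\nabla f(W)\subset W$, then differentiating along $W$ shows that the Hessian of $f$ at any $w\in W$ maps $W$ into $W$.

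### 7.1 Proof of Lemma 2.3

Suppose $v_1,\dots,v_j$ have been found, and let $U$ be the span of their values at $x$. For each basis element $f$, test whether $\nabla f(\sum_i a_iv_i(x))\in U$. Here the real and imaginary parts of the $a_i$ range over nonnegative integers with total sum less than $2k$. There are $d^{O(k)}$ tests. If one fails, it defines $v_{j+1}$.

Suppose all tests pass. Modulo $U$, each tested expression is a polynomial of degree less than $2k$ in $2j$ real variables. It vanishes on this interpolation grid, hence identically. So $U=W_{\mathcal F}(x)$.

If $g$ is unitary and $f\circ g=f$, then $\nabla f(gz)=g\nabla f(z)$. Equivariance follows by induction.

Finally, run the construction at a point where the dimension is maximal. For every $z$, the vectors $v_j(z)$ lie in $W_{\mathcal F}(z)$. The maps $v_j$ have degree at most $(2k)^d$, so their Gram determinant is the required polynomial. ∎

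### 7.2 Proof of Lemma 2.4

Let $Y_0$ be the given subset. Choose a compact neighborhood $\Omega$ of $Y_0$ in $\mathbb S$ with $\Omega\cap Y=Y_0$. For $\lambda>0$, let $z_\lambda$ minimize on $\Omega$ the $C^1$ function
$$\lambda\max(f(z)-\varepsilon,0)^2-\operatorname{Re}\langle x,z\rangle .$$
Comparison with a point of $Y_0$ shows that the first term is at most $2\|x\|$ at $z_\lambda$. Along a sequence $\lambda\to\infty$, the points $z_\lambda$ therefore converge to some $z\in Y_0$. In particular, they are eventually interior to $\Omega$.

The Lagrange condition on $\mathbb S$ then gives
$$x\in\mathbb Rz_\lambda+\mathbb R\nabla f(z_\lambda)\subset W(z_\lambda).$$
Hence $W(x)\subset W(z_\lambda)$, and regularity forces equality. So $z_\lambda\in W(x)$, and $z\in W(x)$ in the limit. ∎

### 7.3 Proofs of Lemma 2.5 and Corollary 2.6

Fix an integer $j\ge2$. Let $\varphi$ be the polynomial of degree $2j+1$ such that $\varphi$ vanishes to order $j+1$ at $0$ and $\varphi-1$ vanishes to order $j+1$ at $1$. The functions
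$$f=\sum_c\big(p_c(1-p_c)\big)^{2j},\qquad h=\sum_c\varphi(p_c)\,\mu_{A_c}$$
belong to $I_{4jl}(G)$, and
$$\operatorname{Hess}h-2B=\sum_c\operatorname{Hess}\big[(\varphi(p_c)-b_c)\mu_{A_c}\big].\tag{1}$$

(a) Take $j=2$. On $\{f\le0\}\cap\mathbb S$, the vector $(p_c)_c$ lies in $\{0,1\}^C$ and is locally constant. Lemma 2.4 gives $w'\in W(x)$ with $p_c(w')=b_c$ for all $c$. The right side of (1) vanishes at $w'$. So $B$ preserves $W(x)$, and being Hermitian it commutes with $P$.

(b) Take $j\ge2+14/\alpha$, $k_1=4jl$ and $\varepsilon=M(2M^{-\alpha})^{2j}$. Then $f(w)\le\varepsilon$. On $\{f\le\varepsilon\}\cap\mathbb S$ we have $|p_c(1-p_c)|\le2M^{-\alpha/2}$. So each $p_c$ is within $\eta=4M^{-\alpha/2}$ of $0$ or $1$.

For large $M$ we have $\eta<1/2$, and the nearest point of $\{0,1\}^C$ is locally constant. Lemma 2.4 gives a unit vector $w'\in W(x)$ with $|p_c(w')-b_c|\le\eta$ for all $c$.

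At $w'$, each summand in (1) has norm $O_j(M^2\eta^{j-1})$, so the sum has norm $O_j(M^{-4})$. Since $\operatorname{Hess}h(w')$ preserves $W(x)$,
$$\|[P,B]\|=\|(1-P)BP\|=O_j(M^{-4}).$$
This is at most $M^{-3}$ for large $M$. ∎

For the corollary, scale $A$ to norm $1$ and let $\{A_c\}$ be its orbit. Choose a polynomial $\pi$ of degree less than $s$ that equals $1$ at the largest of the values $\mu_{A_c}(w)$ and $0$ at the others. Apply (a) with $p_c=\pi(\mu_{A_c})$.

By Schur's lemma, the mean of the $\mu_{A_c}(w)$ is $\operatorname{tr}A/d$. The largest value exceeds the mean, so $\langle w,Bw\rangle>\operatorname{tr}B/d$. Hence $B$ is not scalar. ∎

### 7.4 Facts Used in the Proof of Theorem 2.2

By the classification, all but finitely many nonabelian finite simple groups $S$ are alternating or of Lie type. Each is generated by two elements, so $|\operatorname{Aut}S|\le|S|^2$. For Lie type, let $n$ be the untwisted rank and $q$ the field size. Then $|S|\le q^{4n^2}$, and $S$ is classical if $n>8$.

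Below, $L$ is a quasisimple group with $L/Z(L)=S$. Implied constants are absolute.

**(F1)** For $S$ of Lie type, every nontrivial projective complex representation has degree $\Omega(q^{n/2})$ (Landazuri and Seitz, 1974). Consequently every proper subgroup has index $\Omega(q^{n/2})$.

**(F2)** For all but finitely many $S$ of Lie type, every nontrivial irreducible character $\chi$ of $L$ and every noncentral $h\in L$ satisfy
$$|\chi(h)|/\chi(1)\le\min\{19/20,\ O(q^{-1/4})\}.$$
This is a weak form of the bounds of Gluck (1993, 1995).

**(F3)** Every element of $S$ is a product of $O(\log|S|)$ members of any given nontrivial conjugacy class (Liebeck and Shalev, 2001).

**(F4)** For large $m$, the group $\mathrm{Alt}_m$ has Schur multiplier of order $2$ and automorphism group $\mathrm{Sym}_m$. Its nontrivial projective complex representations have degree at least $m-1$ (see Kleidman and Liebeck, 1990, Chapter 5).

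**(F5)** Let $S$ be classical of large rank. The long root subgroups of $L$ are isomorphic to $(\mathbb F_q,+)$ and meet the center trivially. They form one conjugacy class, which is stable under $\operatorname{Aut}L$. They correspond to

- incident point–hyperplane pairs in the linear case;
- isotropic points in the symplectic and unitary cases;
- totally singular lines in the orthogonal case.

There are at most $q^{4n}$ of them, and $L$ has $O(1)$ orbits on pairs of them. Their stabilizers are maximal subgroups, except in the linear case, where the intermediate subgroups are the stabilizers of the point and of the hyperplane. In the linear and orthogonal cases, the $q+1$ root subgroups of a pencil are the $\mathbb F_q$-lines of a subgroup isomorphic to $\mathbb F_q^2$. (See Kantor, 1979, and Gorenstein et al., 1998, Chapters 2, 3 and 6.)

**(F6)** If $u$ is uniform on the unit sphere of $\mathbb C^e$ and $\|A\|\le1$, Lévy's concentration inequality gives
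$$\Pr\big(|\langle u,Au\rangle-\operatorname{tr}A/e|>e^{-1/4}\big)\le4\exp(-\Omega(\sqrt e)).$$

Fix an absolute constant $s\ge3$ that bounds the number of orbits in (F5), and also the number of orbits of $\mathrm{Alt}_{m-3}$ on the 3-cycles of $\mathrm{Alt}_m$. Call $S$ *large* if it is $\mathrm{Alt}_m$ with $m\ge m_0$, or classical with $n\ge n_0$. The absolute thresholds $m_0,n_0$ are fixed in Step 6.

### 7.5 Proof of Theorem 2.2

By Lemma 2.3, it suffices to find one $x$ with $W(x)=V$. We use induction on $d$, the case $d=1$ being trivial. Steps 1 and 2 use the induction hypothesis with the same $k$. The other steps do not use it, and each needs only that $k$ exceed an absolute constant.

**Step 1: Direct sums.** Suppose $G$ permutes the summands of a nontrivial orthogonal decomposition $V=\bigoplus V_i$, not necessarily transitively. The stabilizer of $V_i$ induces an admissible group $G_i$ on it. By induction, choose $x_i\in V_i$ generating $V_i$ for $G_i$. Scale the $x_i$ to have distinct norms, and put $x=\sum x_i$.

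The function $\sum_i\|z_i\|^4$ is invariant. For real $a_i$, its Hessian at $x$ sends $\sum a_ix_i$ to $12\sum a_i\|x_i\|^2x_i$. By the Vandermonde determinant, every $x_i$ lies in $W(x)$.

Given $h\in I_k(G_i)$, sum the translates of $z\mapsto h(z_i)$ over the cosets of the stabilizer of $V_i$. The result lies in $I_k(G)$. Its gradient at $u\in V_i$ is $\nabla h(u)$, because $\nabla h(0)=0$. So $W(x)\cap V_i$ is closed under these gradients, and it equals $V_i$. Hence $W(x)=V$.

**Step 2: Tensor products.** Suppose $V=V_1\otimes V_2$, with both dimensions at least $2$, and $G$ normalizes $\operatorname{End}V_1\otimes1$. Let $G_i\subset U(V_i)$ be the preimage of the induced subgroup of $PU(V_i)$. Its identity component is compact, connected and solvable, hence a torus. By induction, choose unit vectors $x_i$ generating $V_i$, and put $x=x_1\otimes x_2$.

Write $h\in I_k(G_1)$ as $p(uu^*)$. By averaging, we may take $p$ invariant under $G_1$. Then $f(z)=p(\operatorname{tr}_2zz^*)$ lies in $I_k(G)$, where $\operatorname{tr}_2$ is the partial trace. For unit $v$,
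$$\nabla f(u\otimes v)=\nabla h(u)\otimes v .$$
So $V_1\otimes x_2\subset W(x)$. The same argument in the second factor gives $u\otimes V_2\subset W(x)$ for every unit $u$. Hence $W(x)=V$.

**Step 3: The remaining groups.** Suppose $G$ normalizes a unital $*$-subalgebra other than $\mathbb C$ and $\operatorname{End}V$. If its center is nontrivial, Step 1 applies. Otherwise Step 2 applies. So assume there is no such algebra.

The identity component of $G$ spans a commutative normalized algebra, so it is scalar. Replacing $G$ by the preimage in $SU(d)$ of its projective image leaves $I_k(G)$ unchanged. We may thus assume that $G$ is finite. It is not scalar, since a scalar group normalizes the diagonal algebra. Every nonscalar normal subgroup spans $\operatorname{End}V$, and so is irreducible.

It suffices to prove:

> (★) Some nonscalar Hermitian operator preserves $W(x)$ for every regular $x$.

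Indeed, $W(gx)=gW(x)$. So the unital algebra generated by all such operators is a $*$-algebra normalized by $G$. By (★) it is $\operatorname{End}V$, and then $W(x)=V$.

Let $Z$ be the group of scalars in $G$, and let $H/Z$ be a minimal normal subgroup of $G/Z$.

**Step 4: $H/Z$ is an elementary abelian $p$-group.** Choose a nonscalar $h_0\in H$ and a maximal abelian subgroup $E\subset H$ containing it. Let $w$ be a common unit eigenvector of $E$, and let $A$ be the eigenprojection of $h_0$ that fixes $w$.

Every conjugate of $A$ has the form $A'=p^{-1}\sum_{j=0}^{p-1}(h/\lambda)^j$, with $h\in H$ and $\lambda$ an eigenvalue of $h$. If $h\in E$, then $\mu_{A'}(w)\in\{0,1\}$.

If $h\notin E$, then $h^j\notin E$ for $0<j<p$. By maximality, some element of $E$ conjugates $h^j$ to $\zeta h^j$ with $\zeta\ne1$ a scalar. Hence $\langle w,h^jw\rangle=0$, and $\mu_{A'}(w)=1/p$.

The value $1$ occurs, while the mean value is $\operatorname{tr}A/d<1$. Corollary 2.6 gives (★).

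**The nonabelian case.** From now on $H/Z\cong S^\tau$, with $S$ nonabelian simple. The derived group of $H$ is a central product of quasisimple groups $L_1,\dots,L_\tau$, which $G$ permutes transitively. Their spans commute and generate $\operatorname{End}V$. Thus $V=V_1\otimes\dots\otimes V_\tau$, where $L_i$ acts irreducibly on $V_i$ and trivially on the other factors.

For large $S$, define a set $C_i$ and projections $A_c$, $c\in C_i$, as follows.

- If $S$ is alternating, $C_i$ consists of the unique lifts of order $3$ of the 3-cycles to $L_i$. The operator $A_c$ projects onto the $e^{2\pi\mathrm i/3}$-eigenspace of $c$.
- If $S$ is classical, $C_i$ indexes the long root subgroups $U_c$ of $L_i$. The operator $A_c$ projects onto the fixed space of $U_c$.

By (F4) and (F5), $G$ permutes $\bigsqcup C_i$ transitively, and $A_{gc}=gA_cg^{-1}$. Let $r$ be the common rank of $A_c$ on its factor. Clearly $r<\dim V_1$. In the alternating case $r>0$, because $c$ is nonscalar and conjugate to its inverse.

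In the classical case there is a set $\mathcal Q\subset C_i$ with
$$|\mathcal Q|\le q^6,\qquad\sum_{c\in\mathcal Q}A_c\succeq1.\tag{2}$$
It is enough to find commuting root subgroups such that every linear character of the group they generate is trivial on one of them. Recall that a character of an $\mathbb F_q$-vector space is trivial on the kernel of some $\mathbb F_q$-linear form $\lambda$. In the linear and orthogonal cases, any pencil therefore works.

In the symplectic and unitary cases, take the points of a totally isotropic 3-space. Their root subgroups are $\{1+aE_v:a\in\mathbb F_q\}$, where $E_v=\theta(\cdot,v)v$ for a fixed nonzero scalar $\theta$. Since $E_vE_{v'}=0$, they generate the additive group of the $\mathbb F_q$-span of the $E_v$. The map $v\mapsto\lambda(E_v)$ is a quadratic form over $\mathbb F_q$ in at least three variables, so it has a nontrivial zero.

This proves (2). Taking traces gives $r\ge q^{-6}\dim V_1$.

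**Step 5: $S$ is large and $\tau\ge2$.** Choose $c_i\in C_i$, and an orthonormal basis $e^i_1,\dots,e^i_r$ of the range of $A_{c_i}$ in $V_i$. Put
$$w=r^{-1/2}\sum_{j=1}^re^1_j\otimes\dots\otimes e^\tau_j .$$
For $c\in C_i$ we have $\mu_{A_c}(w)=\operatorname{tr}_{V_i}(A_{c_i}A_c)/r$. This takes at most $s$ values, and by transitivity the set of values does not depend on $i$. The value $1$ occurs and the mean is less than $1$. Corollary 2.6 gives (★).

**Step 6: $S$ is large and $\tau=1$.** Write $L=L_1$ and $C=C_1$, and let $P$ project onto $W(x)$ for a regular $x$. Fix any $o\in C$ and put
$$a_c=\operatorname{tr}(A_oA_c)/r\in[0,1].$$
These numbers take at most $s$ values, and $a_o=1$.

*(i) A gap below $1$.* Let $c\ne o$. Consider the graph on $C$ whose edges are the $L$-translates of $\{o,c\}$. The component $\Delta$ of $o$ is a block for $L$. Distance from $o$ is constant on the orbits of the stabilizer of $o$, so it is less than $s$ throughout $\Delta$. Since $\|A_o-A_{c'}\|_{\mathrm{HS}}^2=2r(1-a_{c'})$, the triangle inequality gives
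$$1-a_{c'}\le s^2(1-a_c)\qquad(c'\in\Delta).\tag{3}$$

In the alternating case, $o^{-1}\in\Delta$. This is clear if $c=o^{-1}$. Otherwise $o$ and $c$ have different supports, so their centralizers generate $\mathrm{Alt}_m$. Both centralizers preserve $\Delta$, so $\Delta=C$. As $a_{o^{-1}}=0$, (3) gives $1-a_c\ge\gamma:=s^{-2}$.

In the classical case, (F5) shows that $\Delta$ is all of $C$, or consists of all flags with a given point or with a given hyperplane. So $\Delta$ contains a set $\mathcal Q$ satisfying (2). Taking the trace of (2) against $1-A_o$ and using (3),
$$d-r\le\sum_{c'\in\mathcal Q}r(1-a_{c'})\le q^6s^2r(1-a_c).$$
A nontrivial $u\in U_o$ has $|\operatorname{tr}u|\ge d-2(d-r)$. Hence $d-r\ge d/40$ by (F2). Therefore $1-a_c\ge\gamma:=(40s^2q^6)^{-1}$.

*(ii) Small $r$.* Suppose $S=\mathrm{Alt}_m$ and $r<m-4$. The preimage in $L$ of the subgroup $\mathrm{Alt}_{m-3}$ fixing the support of $o$ pointwise commutes with $o$. By (F4), it acts by scalars on the range of $A_o$. For a unit vector $w$ in that range, $\mu_{A_c}(w)$ is then constant on each of the at most $s$ orbits of $\mathrm{Alt}_{m-3}$. The value $1$ occurs and the mean is smaller, so Corollary 2.6 gives (★).

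We may therefore assume $r\ge m-4$ in the alternating case. In the classical case, (F1) and (2) give $r\ge q^{n/3}$ once $n_0$ is large. Put $M=r^{15}$. By taking $m_0$ and $n_0$ large, we ensure that $r$ exceeds any required absolute constant and that
$$\gamma^{-s}\le r^{1/20},\qquad|C|\le M,\qquad\log|S|\le M .$$
In the classical case we also have $q|C|\le M$.

*(iii) Singling out $o$.* By (F6) and a union bound, the range of $A_o$ contains a unit vector $w_0$ with
$$|\mu_{A_c}(w_0)-a_c|\le r^{-1/4}\qquad\text{for all }c.$$
Let $\pi(y)=\prod_a(y-a)/(1-a)$, where $a$ runs over the distinct values $a_c$ with $c\ne o$. It has degree less than $s$. On $[0,1]$, it and its first two derivatives are $O(r^{1/20})$.

Put $p_c=\pi(\mu_{A_c})$. Every unit vector $w$ with $\|w-w_0\|=O(r^{-1/4})$ satisfies
$$p_c(w)=\delta_{c,o}+O(r^{-1/5}).\tag{4}$$

*(iv) Extracting group elements.* In the alternating case, apply Lemma 2.5(b) to (4), with $w=w_0$ and $\alpha=1/200$. It gives $\|[P,A_o]\|\le M^{-3}$, and $o$ was arbitrary. With $\omega=e^{2\pi\mathrm i/3}$,
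$$c=1+(\omega-1)A_c+(\bar\omega-1)A_{c^{-1}} .$$
So $\|[P,c]\|\le4M^{-3}$ for all $c\in C$.

In the classical case, use as index set the pairs $(c,\psi)$, where $\psi$ is a nontrivial character of $U_c$. Let $A_{c,\psi}$ be the corresponding eigenprojection, and put
$$p_{c,\psi}=r^{1/2}\,p_c^3\,\mu_{A_{c,\psi}}\in\mathcal P_{3s+1}.$$
This family is equivariant, and its first two derivatives are $O(r^{13/20})$ on $\mathbb S$.

Fix $\psi_0$ with $A_{o,\psi_0}\ne0$, and take a unit vector $v$ in its range. Set
$$w=(1-r^{-1/2})^{1/2}w_0+r^{-1/4}v .$$
This is a unit vector, and $\mu_{A_{o,\psi}}(w)=r^{-1/2}\delta_{\psi,\psi_0}$. By (4),
$$p_{c,\psi}(w)=\delta_{(c,\psi),(o,\psi_0)}+O(r^{-1/10}).$$
Lemma 2.5(b) with $\alpha=1/200$ gives $\|[P,A_{o,\psi_0}]\|\le M^{-3}$, and both $o$ and $\psi_0$ were arbitrary. For $u\in U_c$ we have $u=1+\sum_{\psi\ne1}(\psi(u)-1)A_{c,\psi}$. So $\|[P,u]\|\le2qM^{-3}\le2M^{-2}$.

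*(v) Conclusion.* By (F3), each $h\in L$ is a scalar times a product of $O(M)$ of the elements just treated. Hence $\|hPh^{-1}-P\|=O(1/M)<1/2$. Averaging over $L$ and applying Schur's lemma, $P$ is at distance less than $1/2$ from a scalar. As $P$ is a nonzero projection, $P=1$.

**Step 7: $S$ is not large.** Let $G_1\subset PU(V_1)$ be the group induced by the normalizer of $L_1$, and put $d_1=\dim V_1$. If $g\in G_1$ acts trivially on $S$, then $h\mapsto g^{-1}hgh^{-1}$ is a homomorphism from the perfect group $L_1$ to the scalars. It is trivial, so $g=1$. Thus $G_1\subset\operatorname{Aut}S$ and $|G_1|\le|S|^2$.

We claim that there are a unit vector $u\in V_1$ and a polynomial $p$ of absolutely bounded degree such that
$$p(uu^*)=1,\qquad p(guu^*g^{-1})=0\quad(1\ne g\in G_1).\tag{5}$$

First let $S$ be of Lie type, with $n<n_0$ and $q$ above a sufficiently large absolute constant. Represent $g\ne1$ by a unitary on $V_1$. Schur's lemma gives
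$$\frac{|\operatorname{tr}g|^2}{d_1^2}=\frac1{|L_1|}\sum_{h\in L_1}\frac{\operatorname{tr}(g^{-1}hgh^{-1})}{d_1}.$$
The commutator lies in $L_1$. It is central only when the image of $h$ lies in the proper subgroup of $S$ fixed by $g$. By (F1) and (F2), the right side is $O(q^{-1/4})$.

We have $|G_1|\le q^{8n_0^2}$ and $d_1=\Omega(q^{1/2})$. So (F6) gives a unit vector $u$ with $|\langle u,gu\rangle|=O(q^{-1/8})$ for all $g\ne1$. For $l=40n_0^2$ and large $q$, the matrix $(|\langle gu,hu\rangle|^{2l})_{g,h\in G_1}$ is strictly diagonally dominant, hence invertible. A linear combination of the polynomials $\rho\mapsto\langle hu,\rho hu\rangle^l$ therefore satisfies (5).

Only finitely many $S$ remain. For these, choose $u$ that is not an eigenvector of any $g\ne1$. A product of $|G_1|-1$ affine functions then satisfies (5). This proves the claim.

Let $A=uu^*\otimes1$, and let $C$ be its $G$-orbit. Write $\rho_1(z)$ for the partial trace of $zz^*$ onto $V_1$. For $c=gAg^{-1}$, put
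$$A_c=c,\qquad p_c(z)=p(\rho_1(g^{-1}z)).$$
An element fixing $A$ preserves the first factor and, by (5), acts trivially on $\operatorname{End}V_1$. So $p_c$ is well defined, and the family is equivariant.

Choose a member $c_i=u_iu_i^*$ of $C$ on each factor, and put $w=u_1\otimes\dots\otimes u_\tau$. If $c=gAg^{-1}$ lies on factor $i$, then $\rho_1(g^{-1}w)=g^{-1}c_ig$, which lies in the $G_1$-orbit of $uu^*$. By (5), $p_c(w)$ is $1$ when $c=c_i$ and $0$ otherwise.

Lemma 2.5(a) shows that $\sum_ic_i$ preserves $W(x)$ for every regular $x$. This operator has both $0$ and $\tau$ as eigenvalues, so (★) holds. All cases are now covered. ∎

### 7.6 Proofs of Theorem 3.1 and Proposition 3.2

The update never removes an invariant, so $\mathcal F\supset I_k(G)$ throughout. Step 1 of the learner lowers $\dim\mathcal F$, and so occurs at most $D$ times.

Condition on the past and on $g_i$. If $f\circ g_i\ne f$ for some $f\in\mathcal F$, then the nonzero polynomial $f\circ g_i-f$ almost surely does not vanish at $t_i$. So, almost surely, Step 2 is reached only when $g_i$ fixes every member of $\mathcal F$.

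By Theorem 2.2, almost surely $W_{\mathcal F}(t_i)\supset W(t_i)=V$. Step 2 therefore finds a frame with $F(t_i)$ invertible. Lemma 2.3 gives $F(g_it_i)=g_iF(t_i)$, so the output is $g_i$. There are countably many rounds, and each costs $d^{O(k)}$ operations. ∎

For the proposition, the exceptional events above are zeros of nonzero polynomials of degree $2^{O(d)}$, fixed before $t_i$ is drawn. For a suitable $b_0$, the Schwartz–Zippel lemma bounds their total probability by $\delta/2$.

The space $\mathcal F$ is the kernel of a rational matrix of polynomial size, so we can maintain an integer basis of polynomial bit length. For the frame that exact arithmetic would find, $|\det F(t_i)|^2$ is a nonzero integer with $2^{O(d)}\mathrm{poly}(\beta,b)$ bits. It has at most that many prime factors. Choose a random prime $\ell\equiv3\pmod4$ with a sufficiently large polynomial number of bits. With probability at least $1-\delta/2$, it divides none of these integers and no denominator of any $g_i$.

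Run Step 2 over $\mathbb F_\ell[\mathrm i]$. The interpolation argument of Lemma 2.3 remains valid for $\ell>2k$. The final span thus contains the reduction of the exact frame, so it is the whole space. The equivariance identity reduces modulo $\ell$, and we obtain $g_i$ modulo $\ell$. Rational reconstruction recovers $g_i$, provided $\ell>2^{2\beta+1}$. ∎

### 7.7 Proofs of Theorem 4.1 and Proposition 4.2

(a) While $\nu(\widehat G)<1-\varepsilon$, the next element lies outside $\widehat G$ with probability greater than $\varepsilon$. Such a round is an abstention or at least doubles $|\widehat G|$. There are at most $D+\log_2|G|$ such rounds, and a Chernoff bound gives the claim.

(b) While $\mathcal F\ne I_k(G)$, the elements of $G$ fixing every member of $\mathcal F$ form a proper subgroup. Each round then lowers $\dim\mathcal F$ with probability at least $1/2$. So, with probability at least $1-\delta/3$, we have $\mathcal F=I_k(G)$ after $O(D+\log(1/\delta))$ rounds. All later rounds output independent uniform elements.

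By the Jordan–Schur theorem (Curtis and Reiner, 1962, §36), $G$ has an abelian normal subgroup $E$ with $\log[G:E]=O(d^2\log2d)=O(D)$. Until $\widehat G$ maps onto $G/E$, each round at least doubles its image with probability at least $1/2$. This phase therefore takes $O(D+\log(1/\delta))$ rounds, except with probability $\delta/3$.

Now fix coset representatives for $E$ inside $\widehat G$. Dividing each later output by its representative gives an independent uniform element of $E$ that lies in $\widehat G$. The group $E$ is diagonalizable, so it has fewer than $p^d$ subgroups of each prime index $p$. Thus $j$ uniform elements fail to generate it with probability at most $\sum_pp^{d-j}$. This is at most $\delta/3$ for some $j=O(d+\log(1/\delta))$. ∎

For the proposition, each output fixes every member of $\mathcal F$ at the time it is produced, and $\mathcal F$ only shrinks. So $\widehat G\subset K$.

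For $h\in K$ we have $F(hx)=hF(x)$, and hence $Q(hx)=hQ(x)$ where $F(x)$ is invertible. It follows that $\Phi(hx)=\Phi(x)$ for all $x$.

Conversely, suppose $\Phi(x)=\Phi(y)$, with $F(x)$ and $F(y)$ invertible. Then $h=Q(y)Q(x)^*$ satisfies $hx=y$ and $f_j\circ h=f_j$ for all $j$. So $y\in Kx$. Evaluating $F$, orthonormalizing it and substituting into the $f_j$ take $d^{O(k)}$ operations. ∎
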